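# At large even degree, the optimal three-body pattern on a sphere collapses onto three great circles

Claude

*Autonomous unpublished manuscript*

## Abstract

The pattern formation theory of grid cells attributes hexagonal firing fields to a cubic interaction among the waves that best encode position, and it was proposed to apply to general continuous variables. When the variable lives on a sphere and the nonlinearity is weak, the theory asks which normalized spherical harmonic of degree ℓ has the largest cubic integral. Busse posed the same problem for convection in 1975, and its solutions at small degree are often polyhedral. Here we determine the structure of the solutions as ℓ → ∞ through even integers. Every asymptotically optimal pattern is close in L² to three beams of width ℓ^(−1/3) and equal power. The beams follow three great circles and cross at 60° in two antipodal patches. We express the limiting beam profiles and the sharp constant through a variational problem on the line, and prove that its optimum is attained. In this limit, icosahedral patterns reach at most 1/√10 of the optimal interaction. The three-beam structure also holds for every stable fixed point of the learning dynamics that reaches a fixed positive fraction of the optimum, and for almost every cell in an optimal population of o(ℓ) cells.

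## 1 Introduction

What should a grid cell look like when the space it encodes is curved? In a flat arena, grid cells fire on a hexagonal lattice [1], and similar patterns appear in networks trained to encode position under a nonnegativity constraint [2, 3]. Sorscher, Mel, Ganguli and Ocko [3] explained this in two steps. The covariance of the place cells selects a degenerate space of waves with one wavelength. A weak cubic term then breaks the degeneracy in favor of three waves at 120°. They suggested that the same theory governs other continuous variables.

The simplest curved variable is a direction in space. Simulated grid cells on a sphere show frustration and only partial coherence [4], but the optimum of the theory in [3] has not been described there. The resulting optimization problem is much older than grid cells. Busse [5] derived it for convection in spherical shells, and found axial, cubic and icosahedral patterns at degrees 2, 4 and 6. Matthews [6] found that icosahedral patterns are also preferred at degrees 10 and 12. The same cubic invariant appears in Landau theories of viral capsids [7]. One might therefore expect the optimum at large degree to be a hexagonal grid covering the sphere, perhaps with twelve defects in icosahedral positions.

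Recent work shows that the planar picture cannot carry over unchanged. Wang and Zhang [8] proved that on a closed surface with nowhere vanishing curvature, the cubic integral of a normalized eigenfunction of frequency λ is O(λ^(−1/6)). They also showed that spherical harmonics attain this rate. This settles the order of the optimal value. To our knowledge, the question of *which pattern is selected* at large degree has remained open.

Here we answer that question for even degree. Our main step is an inverse theorem: any three harmonics whose interaction is within a constant factor of the largest possible must contain three narrow beams that cross at a common point. Because each beam can serve only one antipodal pair of crossings, the optimal pattern puts all of its power into a single triple of beams. We state the results in Sections 3 and 4 and prove them in the appendices.

## 2 On a sphere, position encoding leads to Busse's problem

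Suppose that place cells cover the unit sphere uniformly and isotropically. Their covariance Σ commutes with rotations, so it acts as a scalar on each space $H_\ell$ of real spherical harmonics of degree ℓ. We assume that its top eigenspace is a single $H_\ell$. Large ℓ corresponds to a preferred wavelength much smaller than the sphere.

In the weak nonlinearity limit of [3], the firing map $g$ stays in this eigenspace and maximizes the three-body interaction

$$\mathcal L_{\rm int}(g)=\int_{S^2}g^3,\qquad M_\ell=\max\{\mathcal L_{\rm int}(g):\ g\in H_\ell,\ \|g\|=1\}.\tag{1}$$

Integrals and $L^2$ norms use surface area. For odd ℓ the interaction vanishes identically, so **we take ℓ to be even throughout**.

## 3 The three-body interaction selects a single star

### 3.1 Curvature limits the size of a hexagonal patch

We first describe the patterns that turn out to be optimal. Let $p=(0,0,1)$ be the north pole, and set

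$$\delta=\ell^{-1/3},\qquad \theta_j=\tfrac{2\pi j}{3},\qquad n_j=(\cos\theta_j,\sin\theta_j,0),\qquad k_j=n_j\times p\qquad(j=1,2,3).$$

For each $j$, give the upper hemisphere coordinates $u,s\in(-\pi/2,\pi/2)$ by

$$x=k_j\sin u+(p\cos s-n_j\sin s)\cos u .$$

For a profile $F\in L^2(\mathbb R)$, define

$$w_j[F](x)=(2\pi\delta\cos u)^{-1/2}\,e^{i(\ell+1/2)u}\,F(s/\delta),\qquad w_j[F](-x)=w_j[F](x).\tag{2}$$

This is a wave of width δ that runs along the great circle $n_j^\perp$ and passes the pole in direction $k_j$. We call

$$S_\ell[F_1,F_2,F_3]=\sqrt{2/3}\ \operatorname{Re}\sum_{j=1}^3w_j[F_j]\tag{3}$$

a **star**. Its three waves overlap in patches of radius about δ at the two poles. There they form a slowly modulated hexagonal pattern.

In the plane, the phases of three waves at 120° sum to a constant. On the sphere the sum drifts, because

$$\sum_j\arcsin(k_j\cdot x)=\tfrac12\prod_j(k_j\cdot x)+\text{higher order terms}.$$

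After multiplication by ℓ, the drift reaches order one at distance δ from the pole. In the rescaled transverse coordinates $y_j=s_j/\delta$, the interaction therefore suggests the form

$$\Lambda(F_1,F_2,F_3)=\iint_{y_1+y_2+y_3=0}F_1(y_1)F_2(y_2)F_3(y_3)\,e^{iV(y)}\,dy_1dy_2,\tag{4}$$

where

$$V(y)=\frac{(y_1-y_2)(y_2-y_3)(y_3-y_1)}{6\sqrt3}.$$

We justify this calculation in Lemma C.1. The form is defined first for compactly supported profiles and extends continuously to $L^2$. Let

$$\beta=\sup_{\|F_1\|=\|F_2\|=\|F_3\|=1}|\Lambda(F_1,F_2,F_3)|,\qquad c_*=\frac{2\beta}{3\pi^{3/2}} .$$

We call a triple $F$ of unit profiles *optimal* if $\Lambda(F)=\beta$.

### 3.2 Every optimal map is asymptotically a star

**Theorem 1.** *Optimal triples exist, and as ℓ → ∞ through even integers,*

$$M_\ell=(c_*+o(1))\,\ell^{-1/6}.$$

*Let $g_\ell\in H_\ell$ be unit maps with $\mathcal L_{\rm int}(g_\ell)/M_\ell\to1$. Then every subsequence has a further subsequence along which*

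$$\|g_\ell-R_\ell S_\ell[F]\|\to0$$

*for some rotations $R_\ell$ and a fixed optimal triple $F$. After undoing these rotations, $g_\ell^2\,dx$ converges weakly to the uniform probability measure on three great circles that meet at 60° at the poles.*

No symmetry or ansatz is imposed on $g_\ell$. In the plane, the interaction selects a pattern that fills space. On the sphere, it selects one whose power lies on a vanishing fraction of the area.

The proof has three steps. Appendix A writes the interaction as an oscillatory sum. Appendix B shows that this sum can be large only if each of its three arguments contains a beam, with all three beams crossing at one point. Appendix C shows that the star formed by these beams decouples from the rest of the map. If the star holds a fraction $t$ of the power, the normalized interaction is then at most $t^{3/2}+(1-t)^{3/2}$ times the optimum. Since $t>0$, optimality forces $t=1$.

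### 3.3 Polyhedral symmetry is eventually suboptimal

Let $D_{6h}$ be the symmetry group of a regular hexagonal prism, of order 24.

**Theorem 2.** *For all sufficiently large even ℓ, the symmetry group of every maximizer of Eq. 1 is isomorphic to a subgroup of $D_{6h}$. In particular, no maximizer has axial, tetrahedral, octahedral or icosahedral symmetry. Moreover, unit maps $g_\ell\in H_\ell$ with icosahedral symmetry satisfy*

$$\limsup_{\ell\to\infty}\ \mathcal L_{\rm int}(g_\ell)/M_\ell\le 1/\sqrt{10}.$$

An icosahedral map must split the power of any star among at least ten copies, and the cubic interaction penalizes this splitting. The icosahedral optima of [5, 6] therefore belong to a finite list.

## 4 Stable fixed points and populations inherit the same structure

Learning need not find the global optimum. Projected gradient ascent for Eq. 1 has a fixed point at a unit map $g$ when

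$$\int g^2f=\mathcal L_{\rm int}(g)\int gf\qquad\text{for all }f\in H_\ell.\tag{5}$$

We call a fixed point *stable* if its constrained Hessian has no positive direction:

$$2\int gf^2\le\mathcal L_{\rm int}(g)\,\|f\|^2\qquad\text{for all }f\in H_\ell\text{ with }f\perp g.\tag{6}$$

Every local maximum is stable in this sense.

**Theorem 3.** *Let $g_\ell$ be fixed points with $\mathcal L_{\rm int}(g_\ell)/M_\ell\to a>0$, as ℓ → ∞ through even integers. Along a subsequence, $g_\ell$ is, up to $o(1)$ in $L^2$, a sum of at most $a^{-2}$ asymptotically orthogonal rotated stars with fixed profiles. If the fixed points are stable, there is exactly one star.*

The population objective of [3] sums the interaction over $n_G$ orthonormal maps.

**Theorem 4.** *Let ℓ → ∞ through even integers, with $1\le n_G=o(\ell)$. The maximum of $\sum_i\mathcal L_{\rm int}(g_i)$ over orthonormal $g_1,\dots,g_{n_G}\in H_\ell$ is $(1+o(1))\,n_GM_\ell$. In any maximizing population, all but $o(n_G)$ cells are within $o(1)$ in $L^2$ of a rotated star with optimal profiles.*

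## 5 Discussion

The three-body interaction keeps its preference for waves at 120° on a sphere, but it can hold them in phase only over a distance of order $\ell^{-1/3}$. The optimal pattern has two patches containing about $\ell^{4/3}$ hexagonal unit cells, whereas a grid covering the sphere would contain about $\ell^2$. Thus, in the weak nonlinearity limit, the mechanism of [3] does not produce an extended grid for every continuous variable.

Our results concern a cubic interaction too weak to mix different degrees. They do not cover a hard nonnegativity constraint, or a band of degrees wide enough to accommodate a strained lattice with defects. They are also asymptotic, and give no estimate of the last degree at which a polyhedral pattern wins. Finally, we have not found β in closed form or shown that the optimal profiles are unique up to symmetry. Both are now questions about Eq. 4, which contains no large parameter.

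## References

[1] T. Hafting, M. Fyhn, S. Molden, M.-B. Moser and E. I. Moser. Microstructure of a spatial map in the entorhinal cortex. *Nature* 436, 2005.

[2] Y. Dordek, D. Soudry, R. Meir and D. Derdikman. Extracting grid cell characteristics from place cell inputs using non-negative principal component analysis. *eLife* 5, 2016.

[3] B. Sorscher, G. C. Mel, S. Ganguli and S. A. Ocko. A unified theory for the origin of grid cells through the lens of pattern formation. *NeurIPS*, 2019.

[4] F. Stella, E. Urdapilleta, Y. Luo and A. Treves. Partial coherence and frustration in self-organizing spherical grids. *Hippocampus* 30, 2020.

[5] F. H. Busse. Patterns of convection in spherical shells. *J. Fluid Mech.* 72, 1975.

[6] P. C. Matthews. Pattern formation on a sphere. *Phys. Rev. E* 67, 2003.

[7] S. Dharmavaram, F. Xie, W. Klug, J. Rudnick and R. Bruinsma. Orientational phase transitions and the assembly of viral capsids. *Phys. Rev. E* 95, 2017.

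[8] X. Wang and C. Zhang. Cubic moments of eigenfunctions on surfaces. arXiv:2610.16157, 2026.

[9] G. Ponzano and T. Regge. Semiclassical limit of Racah coefficients. In *Spectroscopic and Group Theoretical Methods in Physics*, 1968.

[10] V. Bargmann. On the representations of the rotation group. *Rev. Mod. Phys.* 34, 1962.

[11] M. Christ, X. Li, T. Tao and C. Thiele. On multilinear oscillatory integrals, nonsingular and singular. *Duke Math. J.* 130, 2005.

[12] X. Li. Bilinear Hilbert transforms along curves I: the monomial case. *Anal. PDE* 6, 2013.

[13] L. Xiao. Sharp estimates for trilinear oscillatory integrals and an algorithm of two-dimensional resolution of singularities. arXiv:1311.3725.

[14] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 1, 1984.

## A The interaction as an oscillatory sum

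We allow complex harmonics and write

$$T(f_1,f_2,f_3)=\ell^{1/6}\int f_1f_2f_3,\qquad T(f)=T(f,f,f),\qquad N=\ell^{2/3}=\ell\delta=\delta^{-2}.$$

Sequences are indexed by even ℓ, and we usually suppress the index. Constants in $O(\cdot)$ and $\lesssim$ do not depend on ℓ. Errors between functions are measured in $L^2$.

Let $L=-ix\times\nabla$ and $L_\pm=L_1\pm iL_2$. The standard orthonormal basis $Y_m$, $|m|\le\ell$, satisfies

$$L_3Y_m=mY_m,\qquad L_\pm Y_m=\sqrt{(\ell\mp m)(\ell\pm m+1)}\,Y_{m\pm1},\qquad\overline{Y_m}=(-1)^mY_{-m}.\tag{7}$$

With $\zeta=x_1+ix_2$, applying $e^{zL_+}$ to $(\bar\zeta/2)^\ell$ gives

$$q_z:=\left(\tfrac12\bar\zeta+zx_3-\tfrac12z^2\zeta\right)^\ell=c_\ell\sum_m\binom{2\ell}{\ell+m}^{1/2}z^{\ell+m}Y_m,\qquad c_\ell>0.\tag{8}$$

We associate $z=\exp(\operatorname{artanh}\mu-i\varphi)$ with the unit vector

$$J=n(\mu,\varphi)=\left(\sqrt{1-\mu^2}\cos\varphi,\ \sqrt{1-\mu^2}\sin\varphi,\ \mu\right).$$

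Then $e_J=q_z/\|q_z\|$ is the highest weight vector of $J\cdot L$. By Eq. 8, the numbers $|\langle e_J,Y_m\rangle|^2$ form a shifted binomial distribution with mean $\ell\mu$.

We have $q_z=(a(z)\cdot x)^\ell$, where $a(z)\cdot a(z')=-(z-z')^2/2$. Homogeneity and Wick's formula therefore give

$$\int q_{z_1}q_{z_2}q_{z_3}=C_\ell\prod_{i<j}\left(-(z_i-z_j)^2\right)^{\ell/2},\qquad C_\ell>0.\tag{9}$$

We also use

$$|J-J'|^2=\frac{4|z-z'|^2}{(1+|z|^2)(1+|z'|^2)},\qquad\prod_{i<j}|J_i-J_j|\le3^{3/2}.\tag{10}$$

The inequality follows from $\sum_{i<j}|J_i-J_j|^2=9-|\sum J_j|^2$. Equality holds exactly when $\sum J_j=0$.

For small $\mu=(\mu_1,\mu_2,\mu_3)$ with $\sum\mu_j=0$, choose smooth angles $\varphi_j(\mu)$ such that

$$\sum_jn(\mu_j,\varphi_j(\mu))=0,\qquad\varphi_j(0)=\theta_j .$$

They exist because the lengths $\sqrt{1-\mu_j^2}$ form a nondegenerate triangle.

The next lemma is a case of the Ponzano–Regge asymptotics [9]. We derive the uniform version we need from the classical generating function [10].

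**Lemma A.1.** *Let $\gamma=(2/\pi)^{3/2}/\sqrt3$. Near 0 in the plane $\sum\mu_j=0$ there are a smooth function $A$ and a smooth real function Φ such that, uniformly for integer vectors $m=\ell\mu$,*

$$\int Y_{m_1}Y_{m_2}Y_{m_3}=\gamma\ell^{-1/2}\left(\operatorname{Re}\big[A(\mu)e^{i\ell\Phi(\mu)}\big]+O(\ell^{-1})\right).$$

*They satisfy $A(0)=1$ and*

$$d\Phi=\sum_j\varphi_j\,d\mu_j,\qquad\Phi(\mu)=\sum_j\theta_j\mu_j+V(\mu)+O(|\mu|^5).\tag{11}$$

*The integral vanishes when $\sum m_j\ne0$.*

*Proof.* The last claim follows from rotation about $p$. Put $W=\prod_{i<j}\big(-(z_i-z_j)^2/(z_iz_j)\big)$. By Eqs. 8 and 9, up to a positive factor independent of $m$, the integral equals

$$\prod_j\binom{2\ell}{\ell+m_j}^{-1/2}\times\Big(\text{mean of }W^{\ell/2}\prod_jz_j^{-m_j}\text{ over the torus }|z_j|=e^{\operatorname{artanh}\mu_j}\Big).$$

A common rotation of the $z_j$ leaves the integrand unchanged, so the mean is two dimensional. By Eq. 10, the modulus of the integrand is largest exactly at $\log z_j=\operatorname{artanh}\mu_j-i\varphi_j(\mu)$ and at the conjugate point. These maxima are nondegenerate at $\mu=0$ by strict concavity of $\log\sin$, and hence for small μ.

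Differentiating the product of chord lengths at its maximum gives

$$\sum_{k\ne j}\frac{z_j}{z_j-z_k}=\frac{2|z_j|^2}{1+|z_j|^2}=1+\mu_j .$$

Thus both maxima are critical points of the complex phase $\frac12\log W-\sum\mu_j\log z_j$. Let $\Psi(\mu)$ be the first critical value. Laplace's method gives two conjugate contributions, the first being $\ell^{-1}e^{\ell\Psi}(A_0(\mu)+O(\ell^{-1}))$, with $A_0$ smooth and $A_0(0)>0$. Criticality gives

$$d\Psi=\sum_j(-\operatorname{artanh}\mu_j+i\varphi_j)\,d\mu_j.$$

By Stirling's formula, the $j$th binomial factor is proportional to

$$(1-\mu_j^2)^{1/4}\exp\Big(\ell\int_0^{\mu_j}\operatorname{artanh}t\,dt\Big)\,(1+O(\ell^{-1})).$$

These factors cancel the variation of $\operatorname{Re}\Psi$, and we set $\Phi=\operatorname{Im}\Psi$. The normalization follows from the classical value

$$\int Y_0^3=\sqrt{\frac{(2\ell+1)^3}{4\pi}}\ \frac{(\ell!)^3}{(3\ell+1)!}\left(\frac{(3\ell/2)!}{((\ell/2)!)^3}\right)^2=\gamma\ell^{-1/2}(1+O(\ell^{-1})).$$

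Finally, $J_1\cdot J_2=-1/2$ gives

$$\varphi_2-\varphi_1=\frac{2\pi}3+\frac2{\sqrt3}\Big(\mu_1\mu_2+\frac{\mu_1^2+\mu_2^2}4\Big)+O(|\mu|^4).\tag{12}$$

On the plane $\sum\mu_j=0$, the quadratic term is $(\partial_2-\partial_1)V$. This identity and its cyclic permutations prove Eq. 11. □

## B A large interaction forces three crossing beams

Fix a small $\varepsilon>0$ such that Lemma A.1 holds for $|\mu_j|\le10\varepsilon$. For sequences supported in $|m|\le\varepsilon\ell$, define

$$D(a,b,c)=N^{-1/2}\sum_{m_1+m_2+m_3=0}A(m/\ell)\,e^{i\ell\Phi(m/\ell)}\,a_{m_1}b_{m_2}c_{m_3}.$$

This is a discrete version of the oscillatory forms in [11]. We use the Cauchy–Schwarz method of Li [12], whose sharp form is given by Xiao [13], and keep track of concentration. Let $\eta(a)$ be the largest $\ell^2$ norm of $a$ on an interval of length $N$.

**Lemma B.1.** *If $a,b,c$ have norm at most one, then $|D(a,b,c)|^2\lesssim\eta(a)^{2/5}+N^{-1}$. The same holds with $\eta(b)$ or $\eta(c)$ in place of $\eta(a)$.*

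*Proof.* Extend $A$ to a smooth periodic function of $(\mu_1,\mu_2)$ and expand it in a Fourier series. Each term only modulates $a$ and $b$, so we may take $A=1$. Cauchy–Schwarz in $m_3$ gives

$$|D|^2\le N^{-1}\sum_d|X_d|,\qquad X_d=\sum_{m,n}a_{m+d}\bar a_m\,b_{n-d}\bar b_n\,e^{id\,\Theta_d(m/\ell,n/\ell)},$$

where $|d|\le2\varepsilon\ell$ and

$$\Theta_d(\mu_1,\mu_2)=\int_0^1(\partial_1-\partial_2)\Phi(\mu_1+td/\ell,\ \mu_2-td/\ell)\,dt.$$

By Eq. 12, $1\le|\partial_1\partial_2\Theta_d|\le2$ if ε is small.

For $d\ne0$, we claim that the matrix $e^{id\Theta_d(m/\ell,n/\ell)}$ has norm $O(\ell|d|^{-1/2})$. Insert a smooth cutoff in $n/\ell$ and multiply the matrix by its adjoint. The $(m,m')$ entry has the form $\sum_n\chi(n/\ell)e^{i\omega\psi(n/\ell)}$. Here $\omega=d(m-m')/\ell$, the function ψ has uniformly bounded derivatives, and $1\le|\psi'|\le2$. Since $|\omega|\le4\varepsilon^2\ell$, Poisson summation and two integrations by parts bound this entry by $C\ell(1+|\omega|)^{-2}$. The absolute row sums are $O(\ell^2/|d|)$, which proves the claim.

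Let $\alpha_d^2=\sum_m|a_{m+d}a_m|^2$, and define $\alpha'_d$ from $b$ in the same way. We have

$$|X_d|\le1,\qquad|X_d|\lesssim\ell|d|^{-1/2}\alpha_d\alpha_d'.$$

Both $\sum\alpha_d^2$ and $\sum\alpha_d'^2$ are at most one. For $K\ge1$, we also have $\sum_{|d|\le KN}\alpha_d^2\lesssim K\eta(a)^2$.

Split the sum at $|d|=\rho N$ and $|d|=KN$, where $\rho\le1\le K$. Since $\ell=N^{3/2}$,

$$|D|^2\lesssim N^{-1}+\rho+\rho^{-1/2}K^{1/2}\eta(a)+K^{-1/2}.$$

Take $\rho=\eta(a)^{2/5}$ and $K=\eta(a)^{-4/5}$. The other two cases follow from the cyclic permutations of Eq. 12. □

We now define beams without reference to a basis. Let $p,n$ be orthogonal unit vectors, possibly depending on ℓ. A bounded sequence $v$ of harmonics is a **beam along $(p,n)$** if

$$\|(\xi\cdot L-\ell\,\xi\cdot n)v\|\lesssim\ell\,(\delta|\xi\cdot p|+\delta^2)\qquad\text{uniformly over unit }\xi\in\mathbb R^3.\tag{13}$$

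Here $n$ is the normal of its great circle, and $\pm p$ are the points where its rays are parallel.

**Theorem B.2 (inverse theorem).** *We have $|T(f_1,f_2,f_3)|\lesssim\prod\|f_j\|$. Suppose that $f_1,f_2,f_3$ are bounded sequences and $T(f_1,f_2,f_3)\not\to0$. Then, along a subsequence, there are unit vectors $p,n_1,n_2,n_3$ and beams $v_j$ along $(p,n_j)$ such that*

$$n_1+n_2+n_3=0,\qquad n_j\perp p,\qquad|\langle f_j,v_j\rangle|\ge c>0\quad(j=1,2,3).$$

The first assertion has the order found in [8]. The structural conclusion is what we need.

*Proof.* The positive constant $c$ may decrease from line to line.

**Step 1: reduction to $D$.** For a continuous function χ on the sphere, put

$$Q_\chi f=\frac{2\ell+1}{4\pi}\int\chi(J)\langle f,e_J\rangle e_J\,dJ.$$

Schur's lemma gives $Q_1=I$, and hence $\|Q_\chi\|\le\|\chi\|_\infty$. Decompose each $f_j$ using a fixed finite partition of unity whose supports have diameter at most $\varepsilon/2$.

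By Eqs. 9 and 10,

$$\Big|\int e_{J_1}e_{J_2}e_{J_3}\Big|=C_\ell'\Big(3^{-3/2}\prod_{i<j}|J_i-J_j|\Big)^\ell .$$

Here $C'_\ell\lesssim\ell^{1/2}$, because unit harmonics are $O(\ell^{1/2})$ pointwise. A triple of pieces therefore contributes an exponentially small amount unless its supports contain vectors with $J_1+J_2+J_3=0$.

In the remaining case, choose the polar axis normal to one such triple. All three supports then have height at most $\varepsilon/2$. Binomial tail bounds show that the coefficients of $Q_{\chi_j}f_j$ outside $|m|\le\varepsilon\ell$ are exponentially small.

By Lemma A.1, the contribution is $\gamma/2$ times the sum of $D$ and the form with the conjugate kernel, up to $O(\ell^{-5/6})\prod\|f_j\|$. The conjugate kernel corresponds to the mirror triangle $\varphi_j\to-\varphi_j$, and all our arguments apply to it as well. Lemma B.1 proves that $T$ is bounded.

For the inverse statement, we may now pass to a subsequence on which $|D(a^1,a^2,a^3)|\ge c$, where $a^j$ lists the truncated coefficients of $Q_{\chi_j}f_j$.

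**Step 2: localization to three intervals.** Partition the line into intervals of length $N$. Discard from each $a^j$ the intervals on which its norm is below a small fixed threshold. By Lemma B.1, this changes $D$ by less than $c/2$ for large ℓ. Only boundedly many intervals remain. Hence some triple $I_1,I_2,I_3$ contributes at least a positive constant.

Choose an integer vector $m^0\in I_1\times I_2\times I_3$ with sum zero. Put $\mu^0=m^0/\ell$, $\varphi_j^0=\varphi_j(\mu^0)$ and $k=m-m^0$. Every quadratic form on the plane $\sum k_j=0$ is a combination of $k_1^2,k_2^2,k_3^2$. Thus

$$\ell\Phi(m/\ell)=\ell\Phi(\mu^0)+\sum_j\Big(\varphi_j^0k_j+\frac{\kappa_jk_j^2}{2\ell}\Big)+E(k/N),\tag{14}$$

with bounded $\kappa_j$. Since $N^3=\ell^2$, all derivatives of $E$ are uniformly bounded on bounded sets.

**Step 3: localization in frequency.** Define

$$P_j(t)=\sum_{k:\ m_j^0+k\in I_j}a^j_{m_j^0+k}\,e^{i((\varphi_j^0+t)k+\kappa_jk^2/2\ell)} .$$

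Then $\|P_j\|_{L^2(0,2\pi)}\lesssim1$ and $\|P_j\|_\infty\lesssim N^{1/2}$.

After a smooth cutoff, expand $Ae^{iE}$ in a Fourier series in $(k_1/N,k_2/N)$. Its coefficients decay rapidly, uniformly in ℓ. The mode $(\nu_1,\nu_2)$ contributes its coefficient times

$$\frac{N^{-1/2}}{2\pi}\int_0^{2\pi}P_1(t+\nu_1/N)\,P_2(t+\nu_2/N)\,P_3(t)\,dt.$$

This expression is uniformly bounded, so its modulus is at least $c$ for some bounded ν. By Cauchy–Schwarz, the set where any one factor is below $c'N^{1/2}$ contributes $O(c')$. Taking $c'$ small, we find a single $t$ at which all three factors exceed $c'N^{1/2}$ in modulus.

It follows that $|\langle Q_{\chi_j}f_j,v_j\rangle|\ge c$, where

$$v_j=N^{-1/2}\sum_kB_j(k/N)\,e^{-i((\varphi_j^0+t)k+\kappa_jk^2/2\ell)}\,Y_{m_j^0+k}.\tag{15}$$

Each $B_j$ is the indicator of an interval in $[-1,1]$ times an exponential of bounded frequency. Along a subsequence the endpoints converge and the frequencies are constant. We may therefore replace each $B_j$ by a fixed approximation in $C_c^\infty$.

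**Step 4: the three beams cross at one point.** Let

$$\Gamma_j(\mu)=n\big(\mu,\ \varphi_j^0+t+\kappa_j(\mu-\mu_j^0)\big).$$

Apply Eq. 7 to Eq. 15. Shifting $k$ by one changes $B_j(k/N)$ by $O(1/N)$. Hence $Lv_j$ is obtained by multiplying the $m$th coefficient of $v_j$ by $\ell\,\Gamma_j(m/\ell)$, up to an error of norm $O(\ell/N)=O(\ell\delta^2)$. On the support of these coefficients,

$$\Gamma_j(m/\ell)=\Gamma_j(\mu_j^0)+O(\delta)\,\Gamma_j'(\mu_j^0)+O(\delta^2).$$

Thus $v_j$ is a beam along $(p_j,n_j)$, where $n_j=\Gamma_j(\mu_j^0)$ and $p_j$ is the direction of $\Gamma_j'(\mu_j^0)$. This derivative is bounded, is orthogonal to $n_j$, and has third component 1.

Comparing Eqs. 11 and 14, the angles $\varphi_j(\mu)$ agree with $\varphi_j^0+\kappa_j(\mu_j-\mu_j^0)$ up to a common shift and an error $O(|\mu-\mu^0|^2)$. A common shift rotates a triple with sum zero into another such triple. Therefore

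$$\sum_j\Gamma_j(\mu_j)=O(|\mu-\mu^0|^2)\qquad\text{when }\sum_j\mu_j=0 .$$

The constant term gives $\sum n_j=0$. The linear term shows that the three vectors $\Gamma_j'(\mu_j^0)$ are equal, so $p_1=p_2=p_3$.

**Step 5: removal of the cutoffs.** Let $v$ be a beam along $(p,n)$ and fix $\rho>0$. By Eq. 13, the part of $v$ with $n\cdot L\le(1-\rho)\ell$ tends to zero. If $n\cdot J\le1-2\rho$, the complementary part of $e_J$ is exponentially small. So the measure $\frac{2\ell+1}{4\pi}|\langle v,e_J\rangle|^2dJ$ concentrates at $n$, and

$$\|Q_\chi v-\chi(n)v\|^2\le\frac{2\ell+1}{4\pi}\int|\chi(J)-\chi(n)|^2\,|\langle v,e_J\rangle|^2\,dJ\to0.$$

Since each $Q_{\chi_j}$ is self-adjoint, we conclude that $|\langle f_j,v_j\rangle|\ge c$. □

## C A star decouples from the rest of the map

Let $p=(0,0,1)$ and $n_\theta=(\cos\theta,\sin\theta,0)$. Define

$$b_\theta[F]=\sum_{|m|\le\ell}N^{1/2}\Big(\int_{m/N}^{(m+1)/N}F\Big)e^{-im\theta}\,Y_m.$$

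These maps are contractions on $L^2(\mathbb R)$ and preserve inner products in the limit. For distinct fixed θ they are asymptotically orthogonal, by summation by parts for smooth profiles and then density. Also $\overline{b_\theta[F]}=b_{\theta+\pi}[F^\dagger]+o(1)$, where $F^\dagger(y)=\overline{F(-y)}$.

For $B\in C_c^\infty$, Eq. 7 gives

$$L\,b_\theta[B]=\ell\,n_\theta\,b_\theta[B]+\ell\delta\,p\,b_\theta[yB]+O(\ell\delta^2).\tag{16}$$

In particular, $b_\theta[B]$ is a beam along $(p,n_\theta)$.

**Lemma C.1.** *For $F_j\in L^2(\mathbb R)$, let $h=\sqrt{2/3}\,\operatorname{Re}\sum_jb_{\theta_j}[F_j]$. Then*

$$\|h-S_\ell[F]\|\to0,\qquad\|h\|^2\to\frac13\sum_j\|F_j\|^2,\qquad T(h)\to\frac2{3\pi^{3/2}}\operatorname{Re}\Lambda(F).$$

*Proof.* The norm limit follows from the properties above. For the interaction, first take smooth compactly supported profiles. When $m=Ny$ with $y$ bounded, Eq. 11 gives $\ell\Phi(m/\ell)=\sum\theta_jm_j+V(y)+o(1)$.

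Insert Lemma A.1 into $T(b_{\alpha_1}[F_1],b_{\alpha_2}[F_2],b_{\alpha_3}[F_3])$. Up to $o(1)$, we obtain two Riemann sums with linear phases $\sum(\pm\theta_j-\alpha_j)m_j$. Each tends to zero by summation by parts unless its linear phase is trivial on $\sum m_j=0$. Thus only triples of directions at 120° contribute, and

$$T(b_{\theta_1}[F_1],b_{\theta_2}[F_2],b_{\theta_3}[F_3])\to\tfrac\gamma2\Lambda(F).$$

Boundedness of $T$ shows that Λ is bounded and extends these limits to all $L^2$ profiles. The cube of $h$ contains six copies of this term and six of its conjugate, each with coefficient $6^{-3/2}$. The resulting constant is $\gamma/\sqrt6=2/(3\pi^{3/2})$.

It remains to show that $b_{\theta_j}[B]-w_j[B]\to0$ for $B\in C_c^\infty$. In the coordinates of Eq. 2, put

$$E_t=\big(\cos u\cos(s-t)+i\sin u\big)^\ell,\qquad f=\int B(t/\delta)E_t\,dt.$$

By Eq. 8,

$$E_t=\|E_t\|\sum_m\pi_t(m)^{1/2}e^{-im\theta_j}Y_m,\qquad\|E_t\|^2\sim2\pi\sqrt{\pi/\ell},$$

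where $\pi_t$ is the shifted binomial law with mean $\ell\sin t$. For $t=O(\delta)$, Stirling's formula gives

$$\pi_t(m)^{1/2}\sim(\pi\ell)^{-1/4}e^{-(m-\ell\sin t)^2/2\ell}\qquad\text{when }|m-\ell\sin t|\le\ell^{3/5}.$$

The remaining terms decay faster than any power of ℓ. Since $\ell^{-1/2}\ll\delta$, integrating in $t$ gives

$$f=(2\pi/\ell)N^{1/2}\big(b_{\theta_j}[B]+o(1)\big).$$

On the other hand, $E_t=e^{i\ell u}\big(1-e^{-iu}\cos u\,(1-\cos(s-t))\big)^\ell$. Laplace's method gives

$$f=\Big(\frac{2\pi}{\ell\cos u}\Big)^{1/2}e^{i(\ell+1/2)u}\big(B(s/\delta)+o(1)\big),$$

uniformly for $s=O(\delta)$ and $|u|\le\pi/2-\rho$, for each fixed $\rho>0$.

Comparing the two formulas proves $L^2$ convergence on these regions. Both $b_{\theta_j}[B]$ and $w_j[B]$ are even and have limiting norm $\|B\|$. The regions and their antipodes contain all but $O(\rho)$ of the squared norm of $w_j[B]$. Letting $\rho\to0$ gives convergence on the whole sphere. □

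The **profile** of a bounded sequence $f$ in direction θ is the weak limit of $b_\theta^*f$ in $L^2(\mathbb R)$. It exists along a subsequence.

**Lemma C.2.**

*(a) Every beam along $(p,n_\theta)$ has a subsequence of the form $b_\theta[F]+o(1)$.*

*(b) Suppose that a beam along $(p',n')$ has a nonzero profile in direction θ. After possibly reversing $p'$, we have $p'\to p$ and $n'\to n_\theta$. For every angle α, the beams along $(p',\ n'\cos\alpha+(p'\times n')\sin\alpha)$ are exactly the beams along $(p,n_{\theta+\alpha})$.*

*Proof.* (a) Write the beam as $v=\sum a_me^{-im\theta}Y_m$. Eq. 13 with $\xi=p$ gives $\sum m^2|a_m|^2\lesssim N^2$. Horizontal ξ give $\|(L_+-\ell e^{i\theta})v\|\lesssim\ell/N$.

For fixed $K$ and $|m|\le KN$, the coefficient of $L_+$ in Eq. 7 is $\ell(1+O_K(1/N))$. Hence

$$\sum_{|m|\le KN}|a_m-a_{m-1}|^2\lesssim_KN^{-2}.$$

The step functions $N^{1/2}a_{\lfloor Ny\rfloor}$ thus have uniformly small tails, and their linear interpolants are locally bounded in $H^1$. They are precompact in $L^2$.

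(b) Write $n=n_\theta$, let $v'$ be the beam, and let $F\ne0$ be its profile. Pair Eq. 13 for $v'$ with $b_\theta[B]$ and use Eq. 16. This gives

$$\Big|\xi\cdot(n-n')\,\langle v',b_\theta[B]\rangle+\delta\,\xi\cdot p\,\langle v',b_\theta[yB]\rangle\Big|\lesssim_B\delta|\xi\cdot p'|+\delta^2 .$$

The functions $F$ and $yF$ are linearly independent. We can therefore choose two test functions $B$ for which the limiting $2\times2$ matrix of inner products is invertible. It follows that

$$|\xi\cdot(n-n')|+\delta|\xi\cdot p|\lesssim\delta|\xi\cdot p'|+\delta^2$$

for all unit ξ.

Taking $\xi\perp p'$ shows that $p'=p+O(\delta)$, after reversing $p'$ if necessary. The same inequality then gives $n'=n+O(\delta)\,p+O(\delta^2)$. The vector $p'-p$ is horizontal up to $O(\delta^2)$, so also

$$p'\times n'=p\times n+O(\delta)\,p+O(\delta^2).$$

Thus the rotated normal equals $n_{\theta+\alpha}+O(\delta)\,p+O(\delta^2)$. Changes of this size in the normal, and changes of size $O(\delta)$ in $p$, alter only the constant in Eq. 13. □

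A *frame* is a sequence $R$ of rotations. An *$R$-packet* is a sequence of the form $R\sum_{j=1}^6b_{\pi j/3}[F_j]+o(1)$. A bounded sequence is *$R$-null* if its inner product with every $R$-packet tends to zero.

By taking six profiles, we can split any bounded sequence, along a subsequence, into an $R$-packet and an $R$-null remainder. If the sequence is real, both parts can be taken real. The packet is then a rotated star up to $o(1)$, by Lemma C.1.

**Lemma C.3.**

*(a) If $h$ is an $R$-packet, $r$ is $R$-null and $f$ is bounded, then $T(h,r,f)\to0$.*

*(b) If $g$ is bounded and $T(g)\not\to0$, then along a subsequence $g$ has a nonzero packet in some frame.*

*(c) If an $R'$-packet is not $R$-null, then along a subsequence the two frames have the same null sequences. Their hexagons $R\{n_{\pi j/3}\}$ and $R'\{n_{\pi j/3}\}$ then have the same limit.*

*Proof.* (a) We may rotate so that $R=I$. If the claim fails, Theorem B.2 gives beams $v_1,v_2$ along $(p',n_1')$ and $(p',n_2')$ that correlate with $h$ and $r$ respectively. Along a subsequence, $v_1$ has a nonzero profile in one of the six directions.

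The normals $n_1'$ and $n_2'$ differ by a rotation of 120° about $p'$. By Lemma C.2(b), $v_2$ is therefore a beam in one of the same six directions. By Lemma C.2(a), it is an $R$-packet along a further subsequence. This contradicts the nullity of $r$.

(b) Apply Theorem B.2, rotate the first beam to standard position, and use Lemma C.2(a).

(c) By density, some beam $R'b_{\pi j/3}[B]$ with $B\in C_c^\infty$ has a nonzero profile in the frame $R$ along a subsequence. Lemma C.2(b) identifies the six classes of beams of the two frames, as well as their limiting hexagons. By Lemma C.2(a) and density, a sequence is null exactly when it is asymptotically orthogonal to every beam in those six classes. □

## D Proofs of the main theorems

The first proof follows the concentration-compactness scheme of [14]. By Lemma C.1 and the arithmetic–geometric mean inequality, a real packet $h$ with $\|h\|^2\to t$ satisfies

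$$\lim T(h)\le c_*t^{3/2}.\tag{17}$$

When $t=1$, equality holds exactly when its three profiles have unit norm and form an optimal triple.

**Proof of Theorem 1.** Let $c^+=\limsup\ell^{1/6}M_\ell$, which is finite by Theorem B.2. Lemma C.1 gives $\liminf\ell^{1/6}M_\ell\ge c_*>0$.

Take any sequence of real unit maps with $T(g)\to c^+$. By Lemma C.3(b), along a subsequence $g=h+r$, where $h$ is a real packet, $r$ is null in the same frame, and $\|h\|^2\to t>0$. Then $\|r\|^2\to1-t$. Lemma C.3(a) gives $T(g)=T(h)+T(r)+o(1)$, so

$$c^+\le c_*t^{3/2}+c^+(1-t)^{3/2}.$$

Since $c_*\le c^+$, this forces $t=1$ and $c^+=c_*$, with equality in Eq. 17. This proves the asymptotic formula and the existence of an optimal triple. The argument applies to every asymptotically optimal sequence, so it also proves convergence to a star.

For the limiting measure, observe that

$$|w_j[F_j]|^2\,dx=(2\pi\delta)^{-1}|F_j(s/\delta)|^2\,du\,ds$$

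on each hemisphere. This converges to the uniform probability measure on $n_j^\perp$. Products of waves with different $j$ tend to zero in $L^1$, and $w_j^2$ tends to zero weakly by oscillation in $u$. Both facts are immediate for smooth compactly supported profiles and follow in general by density. By Eq. 3, each circle receives mass 1/3. □

**Proof of Theorem 2.** Suppose the first claim fails along a sequence of maximizers. Pass to a subsequence and rotate as in Theorem 1. Every limit of symmetries of these maps preserves the three great circles, and so lies in $D_{6h}$.

For large ℓ, the symmetry group thus lies in a small neighborhood of $D_{6h}$. Sending each symmetry to the nearest element of $D_{6h}$ is then a homomorphism. Its kernel is trivial, because a small neighborhood of the identity in $O(3)$ contains no nontrivial subgroup. This is a contradiction. The group $D_{6h}$ is finite and has a normal Sylow 3-subgroup, so it contains neither an axial group nor $A_4$. All three polyhedral groups contain $A_4$.

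Now let $G$ be the icosahedral rotation group. Let $c_G$ be the limit superior of the largest value of $T$ on $G$-invariant unit maps. We may assume $c_G>0$. Take a sequence $g$ attaining this limit, and extract a nonzero real packet $h$ in a frame $R$.

For $\sigma\in G$, the packet of $g$ in the frame $\sigma R$ is $\sigma h$. By Lemma C.3(c), we may pass to a subsequence on which, for each σ, either $\sigma h$ is $R$-null or the two frames have the same null sequences. In the second case,

$$h-\sigma h=(g-\sigma h)-(g-h)$$

is asymptotically orthogonal to both $h$ and $\sigma h$, so it tends to zero.

The elements with $\sigma h=h+o(1)$ form a subgroup $G_0$ that preserves the limiting hexagon. A subgroup of $G\cong A_5$ that embeds in $D_{6h}$ has order at most 6. Hence $k=[G:G_0]\ge10$.

Let $r=g-|G_0|^{-1}\sum_{\sigma\in G}\sigma h$. This map is $G$-invariant and null in every frame $\sigma R$. With $t=k\lim\|h\|^2>0$, we have $\|r\|^2\to1-t$. Lemma C.3(a) and Eq. 17 give

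$$c_G\le c_*k^{-1/2}t^{3/2}+c_G(1-t)^{3/2}.$$

Since $1-(1-t)^{3/2}\ge t^{3/2}$, we conclude that $c_G\le c_*/\sqrt{10}$. □

**Proof of Theorem 3.** Put $\tau=ac_*=\lim T(g)$. Suppose that we have written $g=h_1+\dots+h_k+r$, starting from $k=0$. Here $h_i$ is a real $R_i$-packet with $\|h_i\|^2\to t_i>0$, and every other summand is $R_i$-null.

Test Eq. 5 against $h_i$ and against $r$. Lemma C.3(a) gives

$$T(h_i)\to\tau t_i,\qquad T(r)=\tau\|r\|^2+o(1).$$

The first relation and Eq. 17 imply $t_i\ge a^2$.

If $r\not\to0$, the second relation and Lemma C.3(b) give a nonzero packet $h_{k+1}$ of $r$ in a new frame, along a subsequence. On no further subsequence can this frame have the same null sequences as an earlier one, because $r$ is null in every earlier frame. By Lemma C.3(c), $h_{k+1}$ is null in the earlier frames and the earlier packets are null in the new frame. The decomposition therefore extends. Since $\sum t_i\le1$, the process ends with $r\to0$ and $k\le a^{-2}$.

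If $k\ge2$, take $f=t_2h_1-t_1h_2$. Then $\langle f,g\rangle\to0$, and

$$\lim T(g,f,f)=\tau\,(t_2^2t_1+t_1^2t_2)=\tau\lim\|f\|^2>0.$$

After an $o(1)$ correction that makes $f$ orthogonal to $g$, this violates Eq. 6. □

**Proof of Theorem 4.** The sum is at most $n_GM_\ell$. For the lower bound, let $g$ be a maximizer of Eq. 1. By Schur orthogonality, the projection of a uniformly rotated copy of $g$ onto a fixed $d$-dimensional subspace has mean squared norm $d/(2\ell+1)$.

We can therefore choose rotated copies one at a time, each with a projection of squared norm at most $n_G/(2\ell+1)=o(1)$ onto the span of its predecessors. Gram–Schmidt changes each copy by $o(1)$, uniformly. Since $T$ is bounded, each resulting map has interaction $(1-o(1))M_\ell$.

In a maximizing population, the nonnegative deficits $1-\mathcal L_{\rm int}(g_i)/M_\ell$ thus have mean $\epsilon_\ell\to0$. All but at most $\sqrt{\epsilon_\ell}\,n_G$ cells have deficit at most $\sqrt{\epsilon_\ell}$. By Theorem 1, the distance from these cells to the set of rotated optimal stars tends to zero uniformly. □
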